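# (In)Expressivity Results for Convergent Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive coding network (PCN) that converges returns the output of the feedforward network with the same weights. We ask how much expressive power is lost by requiring convergence. For tanh networks, we find a phase transition at step size 1/2. Below it, every feedforward network with bounded output can be approximated, with polynomial overhead, by a PCN that converges for all inputs and all initializations. From 1/2 onward, an exponential overhead is unavoidable, even if only local stability is required. The number of nodes needed to produce $k$ oscillations jumps from $\Theta(\log k)$ to $\Theta(k)$. At step size 1, which is used to reproduce backpropagation exactly, the first layer must grow like $(1+\sqrt2)^L$ with the depth $L$ merely to keep the output from becoming nearly constant. Small step sizes move the cost from nodes to time: at bounded width, $k$ oscillations require relaxation time of order at least $k^2$, and the exponent 2 is optimal.

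## 1. Introduction

Predictive coding networks (PCNs) originate in models of the cortex (Rao & Ballard, 1999) and are now studied as a local alternative to backpropagation (Whittington & Bogacz, 2017; Song et al., 2020). A PCN has the same parameters as a fully-connected feedforward network (FCFN). It makes a prediction by running gradient descent, with some step size $\gamma$, on the values of its nodes.

Frieder & Lukasiewicz (2022) treat this iteration as a discrete dynamical system. They show that its only fixed point is the forward pass of the FCFN, prove convergence for small weights and initializations, and point out that convergence can fail. Two of their remarks lead to our question. The first is that PCNs do not enlarge the hypothesis class of FCFNs. The second is that their guarantee assumes $\gamma<1$, whereas exact backpropagation uses $\gamma=1$. Since a PCN has an output only if it converges, its hypothesis class at a given size could be *smaller* than that of FCFNs, and could depend on $\gamma$. We therefore ask:

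> *Which functions can a PCN of a given size compute, if it has to converge at step size $\gamma$?*

Earlier analyses start from a network and study its dynamics. Mali et al. (2024) consider Lyapunov stability in continuous time. Innocenti et al. (2025) observe a tension between a well-behaved forward pass and a well-conditioned energy. Closest to our work, Forasassi et al. (2026) factor the Hessian at the fixed point. They bound its condition number from below by the squared gain between two layers, and its norm from above by 4 for a stack of layers with gains at most 1. We use the same factorization, and our time bound uses the same relation between gain and conditioning. These results leave open whether a badly behaved network can be replaced by a different one, of similar size, that computes the same function.

For gradient descent on the *weights*, stability is known to restrict the functions that can be learned (Nar & Sastry, 2018; Mulayoff et al., 2021; Nacson et al., 2023). The restriction studied here arises when the network is evaluated, so it applies however the weights were obtained. We measure the benefit of depth by counting oscillations, following Telgarsky (2016) and Chatziafratis et al. (2020).

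Our main contributions are to:

- determine, up to an absolute constant, the largest total variation of the output of a stable tanh PCN, for every step size, depth, and first-layer width (Theorem 3.1);
- prove that convergent PCNs simulate FCFNs with polynomial overhead if and only if $\gamma<1/2$ (Theorems 4.1 and 5.1), where the positive half gives convergence from every initialization;
- prove a trade-off between width and relaxation time that holds at every step size, and whose exponent is optimal (Theorem 5.2).

Sections 2 to 5 state the results and explain them informally on a running example, a chain with one node per layer. The appendices treat general architectures and contain the remaining proofs.

## 2. The Stability Constraint

Throughout, $f=\tanh$ and $\gamma\in(0,2)$. A network has an input $s\in[-1,1]^d$ and layers $x^1,\dots,x^L$, where $L\geq2$ and $x^L$ is a single output node. Its *size* is the total number of nodes, and $n$ always denotes the width of $x^1$. The forward pass is

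$$x^1=W^1s+b^1,\qquad x^\ell=W^\ell f(x^{\ell-1})+b^\ell\quad(2\le\ell\le L).$$

We denote it by $x^\star(s)$, and its last entry by $g(s)$. This is the model of Frieder & Lukasiewicz (2022), except that we allow biases, number the layers upward, and write $s$ for their $f(s)$.

Collect $W^2,\dots,W^L$ in a block subdiagonal matrix $W$. Put $c(s):=(W^1s+b^1,b^2,\dots,b^L)$ and $D(x):=\operatorname{diag}f'(x)$. The errors and the energy are

$$\varepsilon(x):=x-Wf(x)-c(s),\qquad F(x):=\tfrac12\|\varepsilon(x)\|^2,$$

and the prediction stage iterates the *PCN map*

$$\Psi_s(x):=x-\gamma\nabla F(x)=x-\gamma\,(I-WD(x))^\top\varepsilon(x).\tag{1}$$

Since $I-WD(x)$ is unitriangular, $x^\star(s)$ is the only fixed point.

**Definition 2.1** (Stable and convergent PCNs). A PCN is *stable* if $x^\star(s)$ is Lyapunov stable for every input $s$. It is *convergent* if, in addition, every orbit of $\Psi_s$ tends to $x^\star(s)$, for every $s$.

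Our lower bounds on size assume only stability, and our upper bounds on size deliver convergence.

Let $N:=WD(x^\star(s))$. Its blocks $N^2,\dots,N^L$ are the Jacobians of the layers. The linearization of (1) at the fixed point is $I-\gamma H$, where $H:=(I-N)^\top(I-N)$. Stability therefore requires

$$\|I-N\|\le\sigma:=\sqrt{2/\gamma}\quad\text{for all }s.\tag{2}$$

We write

$$\rho:=\sqrt{2/\gamma}-1,\qquad \tau:=\sup_s\frac1{1-\operatorname{spr}(I-\gamma H)},$$

where $\operatorname{spr}$ is the spectral radius. We call $\tau$ the *relaxation time*. It is the time scale of the slowest mode at the worst input.

Our running example is the chain $x^{\ell}=\lambda f(x^{\ell-1})$, with $\lambda>0$. At the zero state, $I-N$ is bidiagonal with entries $1$ and $-\lambda$, and its norm tends to $1+\lambda$ as the chain grows. Arbitrarily long stable chains thus need $\lambda\le\rho$, and they can amplify a signal only if $\gamma<1/2$.

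*Remark 2.2.* The linearization is symmetric, with eigenvalues below 1. The fixed point can therefore lose stability only through the eigenvalue $-1$. In particular, the complex eigenvalues required by the Neimark–Sacker argument in Section 5 of Frieder & Lukasiewicz (2022) cannot occur. We do not use that argument.

## 3. Variation Bounds and the Collapse of Depth

Convergence alone excludes no function: every FCFN is computed exactly by a convergent PCN, obtained by copying nodes (Proposition C.2). The number of copies is exponential in the depth, and the question is whether this cost is necessary.

Condition (2) says nothing about $W^1$, so it does not bound the slope of $g$. It does not bound the other weights either, because $f'$ can be small. In the chain, however, the second node moves appreciably only while the first node is unsaturated, and at those inputs (2) limits the weight between them. In general, each first-layer node contributes a bounded amount to the distance traveled by the second layer. Each later layer multiplies this distance by at most $\rho$ on geometric average. (See Appendix B.)

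**Theorem 3.1** (Variation of a stable PCN). *Along any line segment of inputs, the total variation of the output of a stable PCN satisfies*

$$\operatorname{Var}(g)\le 11\,n\,\rho^{L-1}\qquad\text{and}\qquad \operatorname{Var}(g)\le3\,n\sqrt\tau.$$

*Conversely, for all $\gamma$, $n$, and $L$, the supremum of $\operatorname{Var}(g)$ over stable PCNs is at least $2n\rho^{L-1}$.*

Neither the magnitude of the weights nor the widths of the later layers appear. For $\gamma\ge1/2$ we have $\rho\le1$, so depth cannot increase the bound. Combining this with the shallow approximation of Proposition C.3 gives the following.

**Corollary 3.2** (Collapse of depth). *Let $\gamma\ge1/2$, $d=1$, and $\delta\in(0,1]$. The output of any stable PCN is uniformly within $\delta$ of that of a convergent PCN with one hidden layer and size $O(n/\delta)$.*

At $\gamma=1$, a stable PCN whose output varies by 1 needs

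$$n\ge(1+\sqrt2)^{L-1}/11.$$

For $L=20$, this is more than 1.7 million nodes in the first layer. A convergent prediction stage is thus compatible with the step size of exact backpropagation, but only at a width exponential in the depth.

## 4. Efficient Simulation Below 1/2

For $\gamma<1/2$, condition (2) leaves room for a gain $\lambda$ slightly above 1. A chain of $K$ nodes then computes

$$P_K(y):=\phi^K(\lambda^{-K}y),\qquad \phi:=\lambda f,\tag{3}$$

where $\phi^K$ is the $K$-th iterate. This is a sigmoid with slope 1 at the origin, although its input enters through the tiny weight $\lambda^{-K}$. We use such a chain as a single neuron. An arbitrary network with activation $P_K$ then becomes a PCN made of almost uncoupled chains.

It remains to control orbits that start far from the fixed point. For $\lambda=1$, an inner node of the chain is updated by

$$x^\ell\mapsto(1-\gamma)x^\ell+\gamma f(x^{\ell-1})+\gamma f'(x^\ell)\big(x^{\ell+1}-f(x^\ell)\big).$$

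Near zero, this is the explicit scheme for the heat equation, whose maximum principle holds for $\gamma\le1/2$. We show that the nonlinear update obeys a strict maximum principle on the whole phase space. After a small perturbation, it still drives every orbit into a small box, and there the energy decreases. (See Proposition C.4, and Appendix D for the simulation.)

**Theorem 4.1** (Polynomial simulation). *Let $\gamma<1/2$. Consider a tanh FCFN of size $S$, with parameters bounded by $B\ge2$ and output in $[-1,1]$. For every $\delta\in(0,1)$, it is uniformly approximated within $\delta$ by a convergent PCN of size at most*

$$C_\gamma\,\big(S+\log B+\log(1/\delta)\big)^{C},$$

*where $C$ is an absolute constant.*

## 5. The Phase Transition

Let $d=1$. We say that $g$ has $k$ *oscillations* if there are inputs $s_0<\dots<s_k$ at which it is alternately at least $1/2$ and at most $-1/2$. In that case, $\operatorname{Var}(g)\ge k$.

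**Theorem 5.1** (Phase transition at step size 1/2). *As $k\to\infty$, the smallest size of a convergent PCN with $k$ oscillations is*

$$\Theta(\log k)\ \text{ if }0<\gamma<\tfrac12,\qquad\quad\Theta(k)\ \text{ if }\tfrac12\le\gamma<2.$$

*The same holds for stable PCNs. The conclusion of Theorem 4.1 fails for every $\gamma\ge1/2$.*

*Proof.* By Theorem 3.1, a stable PCN of size $S$ has $k\le11S\rho^S$ if $\gamma<1/2$, and $k\le 11S$ otherwise. For $\gamma<1/2$, the matching upper bound is Proposition E.1. For $\gamma\ge1/2$, apply Proposition C.3, with $\delta=1/2$, to a piecewise linear function that alternates between $\pm1$.

For the last claim, let $Z(t):=f(8t+4)-f(8t-4)-1$. Then $|Z|<1$, $Z(0)>3/4$, and $Z(\pm3/4)<-3/4$. Thus $Z$ crosses $[-3/4,3/4]$ twice, and its $j$-th iterate crosses it $2^j$ times (Appendix A). This iterate is an FCFN of size $2j+2$, with parameters bounded by 12. Any function within $1/4$ of it has $2^j$ oscillations, so a stable PCN approximating it needs $n\ge2^j/11$. □

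The small networks that exist below the threshold are necessarily slow.

**Theorem 5.2** (Width against time). *At any step size, a stable PCN with $k$ oscillations has $\tau\ge k^2/(9n^2)$. For every $\gamma<1/2$ and $\nu>0$, there are convergent PCNs with $k$ oscillations, bounded width, size $O(\log k)$, and $\tau=O(k^{2+\nu})$.*

*Proof.* Use the second bound of Theorem 3.1, and Proposition E.1. □

## 6. Conclusion

PCNs and FCFNs agree at the fixed point, but they differ exponentially as models of computation. An FCFN produces $k$ oscillations with $O(\log k)$ nodes and one forward pass. A stable PCN needs $n\sqrt\tau\ge k/3$, and it can avoid paying this cost in nodes exactly when $\gamma<1/2$.

Some limits of these results should be noted. The lower bounds use saturation. For a positively homogeneous activation such as ReLU, rescaling the layers shrinks $W^2,\dots,W^L$ at no cost in size, although $W^1$ can become exponentially large. The bounds also use stability along a whole segment of inputs, and they concern the model with unit precisions and one common step size. The layerwise precisions and step sizes of Forasassi et al. (2026) lie outside this model, and our results show that some such modification is needed to retain the full benefit of depth. Finally, our networks are constructed, and we make no claim that training finds them.

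Lemma B.1 uses that only adjacent layers are connected. We leave open where the threshold lies when skip connections of bounded length are allowed.

# Appendices

## A. Notation and Terminology

Norms without a subscript are Euclidean or spectral. Unless stated otherwise, constants may depend on $\gamma$. A *box* is a product of intervals. We use $0<f'\le1$ and $|f''|\le1$. Differentiating $F$ twice gives

$$\nabla^2F(x)=(I-WD(x))^\top(I-WD(x))-\operatorname{diag}\big(f''(x)\odot W^\top\varepsilon(x)\big),\tag{4}$$

which equals $H$ at the fixed point.

A fixed point is *Lyapunov stable* if orbits stay in any prescribed neighborhood of it, provided that they start close enough. For a $C^1$ map, this holds if the linearization has spectral radius below 1, and fails if the spectral radius exceeds 1.

A continuous function $Z$ *crosses* a compact interval $J$ $r$ *times* if $J$ has $r$ subintervals with disjoint interiors whose images each contain $J$. By the intermediate value theorem and induction, the iterate $Z^j$ then crosses $J$ $r^j$ times. In particular, it takes the two endpoint values of $J$ alternately at $r^j+1$ points.

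*Remark A.1* (Unstable networks almost never converge). For $\gamma\neq1$, our lower bounds also hold if stability is replaced by convergence, for each input, from a set of initializations of positive measure. Indeed, $\det D\Psi_s$ is analytic and has a nonzero limit along $x=t\mathbf 1$ as $t\to\infty$, so it is nonzero almost everywhere. For a smooth map with this property, a fixed point whose Jacobian is symmetric with spectral radius above 1 attracts only a null set (Cheridito et al., 2022, Proposition 7). Hence (2) holds, and this is all that the lower bounds use.

## B. The General Variation Bound

**Lemma B.1** (Gain of consecutive layers). *If (2) holds, then for all $\ell,m\ge1$ with $\ell+m\le L$,*

$$\|N^{\ell+m}\cdots N^{\ell+1}\|\le\rho^m\Big(1+\frac1{\sigma m}\Big)^m\le e\,\rho^m.$$

*In particular, each block has norm at most $2\rho$.*

*Proof.* We may assume that the product is nonzero. Let $u_0$ be a unit vector at which its norm is attained. Define unit vectors $u_k$ and numbers $a_k>0$ by $N^{\ell+k}u_{k-1}=a_ku_k$. The norm of the product is then $a_1\cdots a_m$.

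Let $p$ and $q$ have the blocks $(-1)^kp_ku_k$ and $(-1)^kq_ku_k$ in layer $\ell+k$, for $0\le k\le m$, and vanish elsewhere. We take $p_m=q_0=1/\sigma$, and all other $p_k$ and $q_k$ equal to 1. Then $\|p\|^2=\|q\|^2=m+\sigma^{-2}$, and

$$m-1+\frac2\sigma+\sum_{k=1}^ma_k=q^\top(I-N)p\le\sigma m+\frac1\sigma.$$

Thus $\sum_k a_k\le\rho\,(m+1/\sigma)$. The claim follows from the inequality of arithmetic and geometric means, and from $\sigma>1$. □

**Lemma B.2** (Saturation). *For every compact interval $J$, we have $\int_Jf'\le2\max_Jf'$.*

*Proof.* If $0\in J$, the right-hand side is $2=\int_{\mathbb R}f'$. Otherwise, by symmetry, we may assume that $J$ has left endpoint $t>0$. Then $\int_Jf'\le1-f(t)\le1-f(t)^2=f'(t)$. □

*Proof of Theorem 3.1.* Parametrize the segment affinely by $t$, and let $x(t)$ be the forward pass. Each $x^1_j(t)$ is affine in $t$, so it runs monotonically through an interval $J_j$. Let $W^2_j$ be the $j$-th column of $W^2$, so that $f'(x^1_j)W^2_j$ is the $j$-th column of $N^2$. By Lemma B.2,

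$$\int\|\dot x^2\|\,dt\le\sum_{j=1}^n\|W^2_j\|\int_{J_j}f'\le2\sum_{j=1}^n\max_t\|f'(x^1_j)W^2_j\|\le2n\max_t\|N^2\|.$$

Since $\dot g=N^L\cdots N^3\dot x^2$, with an empty product if $L=2$, we obtain

$$\operatorname{Var}(g)\le2n\,\max_t\|N^2\|\,\max_t\|N^L\cdots N^3\|.\tag{5}$$

By Lemma B.1, this is at most $4e\,n\rho^{L-1}\le11n\rho^{L-1}$.

Next, $-N^2$ is a block of $I-N$, and $N^L\cdots N^3$ is a block of $(I-N)^{-1}$. Since $1-\gamma\lambda_{\min}(H)$ is an eigenvalue of the linearization,

$$\|(I-N)^{-1}\|^2=1/\lambda_{\min}(H)\le\gamma\tau.$$

So (5) is also at most $2n\sigma\sqrt{\gamma\tau}\le3n\sqrt\tau$.

For the converse, it suffices to take $d=1$. Fix $\rho'\in(0,\rho)$ and distinct $m_1,\dots,m_n\in(-1,1)$. Let $x^1_j=A(s-m_j)$, and let all later biases vanish. If $L=2$, take $W^2=\rho'\mathbf 1^\top$. Otherwise, give the layers $2,\dots,L-1$ width $M$, and take

$$W^2=\frac{\rho'}{\sqrt M}\mathbf 1\mathbf 1^\top,\qquad W^3=\dots=W^{L-1}=\rho'I,\qquad W^L=\frac{\rho'}{\sqrt M}\mathbf 1^\top.$$

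Then $\|N^2\|=\rho'\|f'(x^1)\|$, and $\sup_s\|f'(x^1)\|\to1$ as $A\to\infty$. For large $A$ and all $M$, we thus have $\|N\|=\max_\ell\|N^\ell\|<\rho$. The spectrum of $I-\gamma H$ then lies in $(-1,1)$, so the PCN is stable. As $M\to\infty$, its output tends to $(\rho')^{L-1}\sum_jf(x_j^1)$. Hence $g(1)-g(-1)$ comes arbitrarily close to $2n\rho^{L-1}$. □

## C. General Criteria for Global Convergence

Fix $\kappa>0$ such that $q_0:=|1-\gamma|+\gamma(2\kappa+\kappa^2)<1$.

**Lemma C.1** (Weak coupling). *Suppose that, for each input, there is a box $Q$ with $x^\star$ in its interior such that $\|WD(x)\|\le\kappa$ on $Q$ and every orbit eventually stays in $Q$. Then the PCN is convergent.*

*Proof.* Let $x\in Q$. The mean value theorem, applied in each coordinate, gives $z\in Q$ with $\varepsilon(x)=(I-WD(z))(x-x^\star)$. With $N_1:=WD(x)$ and $N_2:=WD(z)$,

$$\Psi_s(x)-x^\star=\big[(1-\gamma)I+\gamma(N_1^\top+N_2-N_1^\top N_2)\big](x-x^\star).$$

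The matrix in brackets has norm at most $q_0$. □

**Proposition C.2** (Exact representation). *The function of any FCFN of size $S$ is computed by a convergent PCN of size at most $SM^{L-1}$, where $M:=\max\{1,\lceil\|W\|^2/\kappa^2\rceil\}$.*

*Proof.* Take $M^{L-\ell}$ copies of layer $\ell$. For $\ell\ge2$, let each copy read from its own $M$ copies of layer $\ell-1$, with weights $W^\ell/M$. The function is unchanged, and $\|W\|$ is divided by $\sqrt M$. Apply Lemma C.1, with $Q$ the whole space. □

**Proposition C.3** (Shallow approximation). *Let $\delta\in(0,1]$. Every continuous $G:[-1,1]\to\mathbb R$ of total variation $V$ is uniformly within $\delta$ of a convergent PCN with one hidden layer and size $O(1+V/\delta)$.*

*Proof.* Split $[-1,1]$ into $k\le1+3V/\delta$ intervals, on each of which $G$ has variation at most $\delta/3$. Let $m_j$ be their midpoints, and let $\Delta_j$ be the increments of $G$ across them. Put

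$$g(s):=G(-1)+\sum_{j=1}^k\frac{\Delta_j}2\big(1+f(A(s-m_j))\big).$$

Then $|g-G|\le2\delta/3+o(1)$, uniformly as $A\to\infty$. Replace each hidden node by $M:=\lceil2/\kappa^2\rceil$ copies that share its output weight equally. The output weights $w$ now satisfy $\|w\|_\infty\le1/M$ and $\|w\|_1\le k$.

Write $x=(v,y)$ for the hidden nodes and the output, $b$ for the output bias, and $\varepsilon_y:=y-b-w^\top f(v)$. The updates are

$$y^+-b=(1-\gamma)(y-b)+\gamma w^\top f(v),$$
$$v_i^+-v_i^\star=(1-\gamma)(v_i-v_i^\star)+\gamma f'(v_i)w_i\varepsilon_y.$$

Let $\theta:=\gamma/(1-|1-\gamma|)$. Along any orbit, the first equation gives $\limsup|\varepsilon_y|\le(\theta+1)k$. By the second, the orbit eventually stays in

$$Q:=\{(v,y):\|v-v^\star\|_\infty\le\theta(\theta+1)k+1\}.$$

The radius of $Q$ does not depend on $A$. For each $s$, and all but at most one $j$, the distance $|s-m_j|$ is at least half the smallest gap between the midpoints. Hence $\|WD(x)\|^2\le1/M+o(1)$ on $Q$, uniformly in $s$ as $A\to\infty$. Lemma C.1 applies for large $A$. □

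The next criterion allows weights above 1, and is uniform in width and depth.

**Proposition C.4** (Almost uncoupled chains). *For each $\gamma<1/2$, there are $\eta\in(0,1]$ and $\Lambda<2/\gamma$ with the following property. Suppose that:*

- *the hidden-to-hidden part of $W$ is $R+E$, where $R$ is a 0–1 matrix with at most one 1 in each row and column, and all absolute row and column sums of $E$ are at most $\eta$;*
- *$|c_i(s)|\le\eta$ for all hidden nodes $i$ and all inputs $s$;*
- *the output bias is zero, and the output weights $w\ne0$ satisfy $\|w\|_1\|w\|_\infty\le\eta$.*

*Then the PCN is convergent, and $\|H\|\le\Lambda$ for all inputs.*

*Proof. Step 1: a maximum principle.* Write $x=(v,y)$ as above, and put $Y:=\|v\|_\infty$. The uncoupled chains are updated by

$$\Phi(v):=v-\gamma\,(I-RD(v))^\top(v-Rf(v)).$$

Define

$$\psi(t):=t-f(t),\qquad\omega(Y):=\psi(Y)-\max_{0\le t\le Y}f'(t)\psi(t).$$

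The function $\omega$ is continuous, and $\omega(Y)/Y\to1$ as $Y\to\infty$. It is positive for $Y>0$, because $\psi$ increases strictly from $\psi(0)=0$ and $f'(t)<1$ for $t>0$. We claim that

$$\|\Phi(v)\|_\infty\le Y-\gamma\,\omega(Y).\tag{6}$$

Let $t:=|v_i|$ and $\alpha:=f'(t)$. If node $i$ has a successor $j$ in its chain, then

$$\Phi(v)_i=\big[(1-\gamma)v_i-\gamma\alpha f(v_i)\big]+\gamma(Rf(v))_i+\gamma\alpha v_j.$$

Since $\gamma\le1/2$, we have $1-\gamma-\gamma\alpha\ge0$. The bracket therefore has absolute value $(1-\gamma-\gamma\alpha)t+\gamma\alpha\psi(t)$, and

$$|\Phi(v)_i|\le(1-\gamma)Y+\gamma f(Y)+\gamma\alpha\psi(t)\le Y-\gamma\omega(Y).$$

If $i$ has no successor, then $|\Phi(v)_i|\le(1-\gamma)Y+\gamma f(Y)$. This proves (6).

*Step 2: the constants.* As $2/\gamma>4$, we can choose $\xi\in(0,1]$ with

$$\Lambda:=(2+\xi+\sqrt\xi)^2+15\xi<2/\gamma.$$

By the properties of $\omega$, we can then choose $\eta>0$ such that $\eta(9+2\xi)\le\xi$, and $2\eta(9+2Y)\le\omega(Y)$ for all $Y\ge\xi$.

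*Step 3: an absorbing box.* The output obeys $y^+=(1-\gamma)y+\gamma w^\top f(v)$. After finitely many steps, we therefore always have $|y|\le2\|w\|_1$, and hence $\|w\varepsilon_y\|_\infty\le3\eta$.

Put $z:=Ef(v)+c_v(s)$, where $c_v$ is the hidden part of $c$. Then $\|z\|_\infty\le2\eta$, and the hidden errors $\varepsilon_v=v-Rf(v)-z$ satisfy $\|\varepsilon_v\|_\infty\le2Y+2\eta$. By (1),

$$v^+=\Phi(v)+\gamma\big[z+D(v)(-R^\top z+E^\top\varepsilon_v+w\varepsilon_y)\big].$$

Together with (6), this gives

$$Y^+\le Y-\gamma\omega(Y)+\gamma\eta(9+2Y).$$

If $Y\ge\xi$, then $Y^+\le Y-9\gamma\eta$. If $Y\le\xi$, then $Y^+\le2\xi$. So every orbit eventually stays in the compact box

$$Q:=\{\|v\|_\infty\le2\xi,\ |y|\le2\|w\|_1\}.$$

*Step 4: descent.* We have $\|W\|\le\|R\|+\|E\|+\|w\|\le1+\eta+\sqrt\eta$. On $Q$, we also have

$$\|W^\top\varepsilon\|_\infty\le(1+\eta)(4\xi+2\eta)+3\eta\le15\xi.$$

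By (4), $\nabla^2F\preceq\Lambda I$ on $Q$. Since $Q$ is convex, all sufficiently late iterates satisfy

$$F(x_{t+1})\le F(x_t)-\gamma(1-\gamma\Lambda/2)\|\nabla F(x_t)\|^2.$$

Hence $\nabla F(x_t)\to0$. The only critical point is $x^\star$, so compactness gives $x_t\to x^\star\in Q$. Finally, $0\prec H\preceq\Lambda I$ implies stability. □

## D. The General Simulation

Fix $\gamma<1/2$, take $\eta$ from Proposition C.4, and let $\lambda:=1+\eta/2$ in (3). The functions $P_K$ are the classical approximants of the Poincaré–Koenigs linearization of $\phi$ at 0. **No constant in this appendix depends on $K$.** Put

$$\beta_K:=\sum_{j=1}^K\lambda^{-2j}\ge\tfrac14,\qquad\beta:=\sum_{j=1}^\infty\lambda^{-2j}.$$

**Lemma D.1** (The chain as a neuron). *$P_K$ is odd, and concave on $[0,\infty)$, with $|P_K|\le2$ and $0<P_K'\le1$. For all real $y$,*

$$|P_K(y)-y|\le\beta|y|^3,\qquad P_K(y)=y-\tfrac13\beta_Ky^3+O(|y|^5),\qquad P_K'(y)\ge1-\beta y^2.$$

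*Proof.* The first sentence follows directly from (3). Let $T_j(y):=\lambda^jf(\lambda^{-j}y)$, so that $P_K=T_1\circ\dots\circ T_K$. Put $y_K:=y$ and $y_{j-1}:=T_j(y_j)$. For all real $t$,

$$|f(t)|\le|t|,\qquad|f(t)-t|\le|t|^3,\qquad|f(t)-t+t^3/3|\le|t|^5.$$

The first two inequalities give $|y_j|\le|y|$ and $|y_j-y|\le\beta|y|^3$, and hence $|y_j^3-y^3|\le3\beta|y|^5$. The third now gives

$$\big|y_{j-1}-y_j+\tfrac13\lambda^{-2j}y^3\big|\le(1+\beta)\lambda^{-2j}|y|^5,$$

which we sum over $j$. Lastly, $P_K'(y)=\prod_j\big(1-f(\lambda^{-j}y_j)^2\big)\ge1-\beta y^2$. □

Fix $a\in(0,1]$ with $\beta a^2\le1/2$, so that $P_K'\ge1/2$ on $[-a,a]$. A *$P_K$-network* is an FCFN with activation $P_K$ and zero output bias.

**Lemma D.2** (From $P_K$-networks to PCNs). *Consider a $P_K$-network of size $S$, with all widths (including $d$) at most $m$, parameters bounded by $B$, and output weights $u\neq0$. Let $M:=\lceil4\|u\|_1^2/\eta\rceil$. If*

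$$\lambda^K\ge4MmB/\eta,$$

*then its function is computed exactly by a PCN of size at most $KMS$ that satisfies the hypotheses of Proposition C.4.*

*Proof.* Take $M$ copies of the last hidden layer, each with output weights $u/M$. Then replace every hidden node by a chain of $K$ tanh nodes with weights $\lambda$. Multiply its incoming weights and its bias by $\lambda^{-K}$, and its outgoing weights by $\lambda$. By (3), the function is unchanged.

Let $R$ mark the edges within the chains. These edges contribute at most $\eta/2$ to any row or column sum of $E$. The edges between chains contribute at most $\lambda^{1-K}MmB\le\eta/2$. Moreover, $|c_i(s)|\le\lambda^{-K}(m+1)B\le\eta$, and $\|w\|_1\|w\|_\infty\le\lambda^2\|u\|_1^2/M\le\eta$. □

Exponentially large weights in a $P_K$-network thus cost only polynomially many nodes. This lets us use the standard simulation of arithmetic by finite differences of the activation (cf. DasGupta & Schnitger, 1993; Kidger & Lyons, 2020). We give the details, because we need uniformity in $K$.

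**Definition D.3** (Programs). A *program* of length $T$ and magnitude $\Gamma\ge1$ is a list of functions $z_1,\dots,z_T$ on $[-1,1]^d$. The first $d$ are the coordinates. Each later one is an affine combination of earlier ones, a product of two earlier ones, or $P_K$ of an earlier one. All values and coefficients are bounded by $\Gamma$.

**Lemma D.4** (From programs to $P_K$-networks). *For every such program and $\delta\in(0,1]$, there is a $P_K$-network of size $O(T^2)$ whose last hidden layer is a single node with preactivation uniformly within $\delta$ of $z_T$. The parameters of its hidden layers are bounded by a number $B'$ with*

$$\log B'=O\big(T\log(2T\Gamma)+\log(1/\delta)\big).$$

*Proof.* For $h\in(0,1]$, Lemma D.1 gives

$$\frac{P_K(hy)}h=y+O(h^2|y|^3),\qquad\frac{2P_K(hy)-P_K(2hy)}{2\beta_Kh^3}=y^3+O(h^2|y|^5).$$

Products reduce to cubes, since $24\,yz=\sum_{i,j\in\{\pm1\}}ij\,(1+iy+jz)^3$.

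Use one layer per instruction. Each value computed so far is represented by a linear combination of the activations of the current layer. The first formula carries old values forward and executes affine instructions. A product takes eight nodes, and an application of $P_K$ takes one. After the last instruction, append one node that reads the representation of $z_T$. The widths are at most $T+8$, and the parameters are $O(T\Gamma h^{-3})$.

Let $e_i$ be the largest error after $i$ layers, so that $e_0=0$. While $e_i\le1$, all arguments $y$ in the two formulas are bounded by $5T\Gamma$. Hence, for a constant $C\geq1$,

$$e_{i+1}\le3T\Gamma e_i+Ch^2(T\Gamma)^5.$$

Choose $h$ with $Ch^2(3T\Gamma)^{T+5}=\delta$. By induction, all errors are at most $\delta$. □

*Proof of Theorem 4.1.* Let $g$ be the given function. Put $\Gamma:=3SB$ and $\delta_1:=\delta\,\Gamma^{-S}/4$.

*Step 1: a program for tanh.* Let $m$ be the least integer with $4^{-m}(\Gamma^3+1)\le\delta_1$. For $|z|\le\Gamma$, define

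$$t_0:=2^{-m}z,\qquad t_{j+1}:=t_j\sum_{i=0}^{3m+1}\Big(\frac{1-t_j^2}2\Big)^i\quad(0\le j<m).$$

If $|t_j|\le5/4$, then $t_{j+1}$ is within $8^{-m}$ of $2t_j/(1+t_j^2)$. The map $t\mapsto2t/(1+t^2)$ is 2-Lipschitz and sends $f(y)$ to $f(2y)$. So the errors $e_j:=|t_j-f(2^{j-m}z)|$ satisfy $e_0\le8^{-m}\Gamma^3$, and $e_{j+1}\le2e_j+8^{-m}$ while $e_j\le1/4$. By induction, $e_j\le\delta_1$ for all $j\le m$. This program has length $O(m^2)$.

*Step 2: a program for $g$.* Substitute Step 1 for every activation in the FCFN. By induction, the error in the activations of layer $\ell$ is at most $(2SB)^{\ell-1}\delta_1\le1$, and all preactivations stay in $[-\Gamma,\Gamma]$. We obtain a program of length $O(Sm^2)$ and magnitude $\Gamma$, whose result $\tilde g$ satisfies $|\tilde g-g|\le\delta/4$.

*Step 3: a bounded output weight.* Lemma D.2 is expensive for large output weights, so we invert the last neuron. Append the instructions

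$$y_0:=0,\qquad y_{j+1}:=y_j-P_K(y_j)+a\tilde g/4.$$

As $|\tilde g|\le2$, the iterated map is a $\frac12$-contraction of $[-a,a]$ into itself. Hence

$$\Big|\frac4aP_K(y_j)-\tilde g\Big|=\frac4a|y_{j+1}-y_j|\le2^{1-j}.$$

Stop at the first $j$ with $2^{1-j}\le\delta/4$. Apply Lemma D.4 with accuracy $a\delta/8$, and use the output weight $4/a$. The resulting $P_K$-network is within $\delta$ of $g$.

*Step 4: the choice of $K$.* The program has length $T=O(Sm^2)$, where $m=O(S\log\Gamma+\log(1/\delta))$. The bounds of Lemma D.4 hold for every $K$. We may therefore choose $K=O(\log(2TB'))$ so that Lemma D.2 applies, with $M=O(1)$. The resulting PCN is convergent and has size $O(KT^2)$. □

## E. Oscillating Networks of Logarithmic Size

**Proposition E.1** (Oscillations at a near-optimal relaxation time). *Let $\gamma<1/2$ and $\nu>0$. For every $k\ge2$, there is a convergent PCN with $k$ oscillations, width $O(1)$, depth $O(\log k)$, and $\tau=O(k^{2+\nu})$. The constants depend only on $\gamma$ and $\nu$.*

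*Proof.* We keep the notation of Appendix D.

*Step 1: an almost saturated neuron.* The map $\phi$ has one positive fixed point $p$, which attracts all of $(0,\infty)$. Choose $i_0$ with $\phi^{i_0}(a/2)\ge7p/8$, and let $A:=2\lambda^{i_0}a$. For all large $K$,

$$P_K(A/2)=\phi^{i_0}\big(P_{K-i_0}(a)\big)\ge\tfrac78p,\qquad\sup P_K\le\phi^{K-1}(\lambda)\le\tfrac54p.$$

The numbers $u_m:=P_K(A(m-\frac12))$, for $m\ge1$, thus increase and lie in $[\frac78p,\frac54p]$. Let $U_i:=\sum_{m=1}^i(-1)^{m-1}u_m$. Pairing consecutive terms shows that $U_i\ge\frac78p$ for odd $i$, and $U_i\ge-\frac38p$ for even $i$.

*Step 2: a zigzag.* For odd $r\ge3$, define

$$Z(t):=\frac1p\sum_{m=1}^r(-1)^{m-1}P_K\Big(A\big(rt+\tfrac r2-m+\tfrac12\big)\Big).$$

For $0\le i\le r$, exactly one of $i$ and $r-i$ is odd. Since $P_K$ is an odd function,

$$(-1)^{i-1}Z\big(\tfrac ir-\tfrac12\big)=\frac{U_i+U_{r-i}}p\ge\frac12.$$

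So $Z$ crosses $[-\frac12,\frac12]$ $r$ times, and $Z^j$ has $r^j$ oscillations.

The function $P_K'$ is even, decreasing on $[0,\infty)$, bounded by 1, and of integral at most 4. Its samples at spacing $A$ therefore sum to at most $2+4/A$. Hence

$$|Z'|\le C_0r,\qquad C_0:=(2A+4)/p,$$

where $C_0\geq1$ depends on neither $r$ nor $K$. Fix $r$ with $C_0^2\le r^{\nu/2}$, and let $j:=\lceil\log_rk\rceil$.

*Step 3: the PCN.* The iterate $Z^j$ is a $P_K$-network with $j$ hidden layers of width $r$. Its parameters are bounded independently of $j$ and $K$. So Lemma D.2 applies with one value of $K$ for all $j$. It yields a convergent PCN of bounded width and depth $L=jK+1$.

*Step 4: the relaxation time.* This PCN consists of $j$ stages of $K$ layers each. In the forward pass, each stage depends on the previous one only through a scalar, to which it applies $Z$. By the chain rule, any product of consecutive blocks of $N$ therefore consists of the derivatives of at most two partial stages and of one iterate $Z^i$, with $i\le j$. The partial stages have derivatives bounded independently of $j$. Hence $\|N^m\|=O((C_0r)^j)$ for all $m$, and

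$$\|(I-N)^{-1}\|\le\sum_{m=0}^{L-1}\|N^m\|=O\big(j\,(C_0r)^j\big).$$

By Proposition C.4,

$$1-\operatorname{spr}(I-\gamma H)\ge\min\big\{\gamma\|(I-N)^{-1}\|^{-2},\ 2-\gamma\Lambda\big\}.$$

We conclude that $\tau=O\big(j^2r^{(2+\nu/2)j}\big)=O(k^{2+\nu})$. □
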